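# How Much Curvature Can Rankings Tolerate? Gradient Direction Recovery at Every Shell Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

One ranking of antipodal perturbations constrains the gradient direction even when an unknown even nuisance distorts the scores. Pan, Xia and Chan (2026) proved that $\widetilde O(d+\sqrt{d/\varepsilon})$ uniform queries place every consistent direction within angle $\varepsilon$ of the truth, provided the relative shell variation satisfies $\tau\le c\varepsilon/\sqrt d$. For larger variation, their guarantee reverts to the $\widetilde O(d/\varepsilon)$ cost of signs. We remove the condition on $\tau$. With the same queries and the same complete-ranking consistency set,

$$
O\!\left(d+\frac{\min\{d,\ d^{1/3}+(d\tau)^{2/3}\}+\log(1/\varepsilon)}{\varepsilon}\right)
$$

evaluations suffice for every even nuisance. Rankings therefore keep their advantage until $\tau$ is of order $\sqrt d$. Once $\tau$ exceeds the earlier threshold by a polylogarithmic factor, this count is optimal for the uniform design up to logarithms, while reversed-pair constraints alone need $\widetilde\Omega(d/\varepsilon)$ evaluations. Below the threshold, we remove all logarithms and obtain the minimax rate $\Theta(d+\sqrt{d/\varepsilon})$. Finally, for $\varepsilon\ge(\log d)/d$, a point estimator succeeds with $O(d)$ evaluations whenever $\tau\le\varepsilon\sqrt d$, which is $d$ times the previously admissible scale.

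## 1 Introduction

When an objective is accessible only through ordinal feedback, a gradient direction must be inferred from comparisons. Sequential comparisons reach angular accuracy $\varepsilon$ at a cost logarithmic in $1/\varepsilon$ (Tao et al., 2026; Scheinberg and Xiong, 2026). If all queries must be submitted together, comparing each perturbation only with its opposite costs $\Theta(d/\varepsilon)$ evaluations.

Pan, Xia and Chan (2026) showed that a ranking of the whole batch can do better. They model the objective as a linear function plus an unknown even nuisance, and they define three nested sets of candidate directions: *Mirror*, *Reverse* and *Full*. Their main theorem localizes Reverse, and hence Full, when the relative variation $\tau$ of the nuisance on the query sphere is at most $c\varepsilon/\sqrt d$. This condition tightens as either the dimension or the precision grows. They note that it is only sufficient, and they obtain no better rate for Full than for Reverse.

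We ask what a ranking reveals when the condition fails. The nuisance can then suppress every reversed comparison between nearby projections. It cannot suppress the accumulated effect of long chains of comparisons. We show that these chains confine Full to a thin neighborhood of a set of logarithmic dimension, where far fewer signs are needed to finish the localization.

We make three contributions.

1. We prove a whole-cell guarantee for every shell variation, and a logarithm-free guarantee for small variation (Theorem 1).
2. We prove nearly matching lower bounds. They determine the worst-case radius of Full at every variation up to logarithms, and they separate Full from Reverse by a factor as large as $\widetilde\Omega(d^{2/3})$ (Theorem 2 and Corollary 3).
3. We give a point estimator that outperforms the whole-cell rate, together with lower bounds for arbitrary one-round procedures on the query sphere (Theorem 4).

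## 2 Problem Setup and Interval Structure

### 2.1 A Staircase Example

The two scores of an antipodal pair bound an interval. The gradient fixes its length, and the nuisance fixes its position. A candidate direction explains the ranking if intervals of the lengths it predicts can be slid into the observed order.

Suppose $m$ intervals $[L_i,R_i]$ are ranked as

$$
L_1<\dots<L_m<R_1<\dots<R_m .
$$

No interval contains another, so no two lengths can be compared directly. Nevertheless, candidate intervals $[L_i',R_i']$ with lengths $\lambda_i$ must satisfy

$$
\sum_{i<m}|\lambda_{i+1}-\lambda_i|\le (L_m'-L_1')+(R_m'-R_1')\le\lambda_1+\lambda_m .
$$

Most consecutive lengths therefore agree to within $O((\lambda_1+\lambda_m)/m)$. Our upper bounds extend this telescoping argument to arbitrary rankings.

### 2.2 Objective and Ranking Feedback

We use the model of Pan et al. (2026). The objective is $f(x)=f(0)+g^\top x+E(x)$, where $g\ne0$ and $E$ is differentiable and even. The target is $u=g/\|g\|$. At query radius $a$, the relative shell variation is

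$$
\tau=\frac{\sup_{\|w\|=\|w'\|=1}|E(aw)-E(aw')|}{a\|g\|}.
$$

The uniform design draws independent uniform $W_1,\dots,W_n\in\mathbb S^{d-1}$ and observes the weak order of the $2n$ values $f(\pm aW_i)$. The instance is fixed before the queries are drawn.

Put $\Sigma=\sqrt d\,\mathbb S^{d-1}$ and $X_i=\sqrt d\,W_i$. The observed order is that of the scores $s(\pm X_i)$, where

$$
s(x)=u^\top x+e(x),\qquad e(x)=\frac{\sqrt d\,E(ax/\sqrt d)}{a\|g\|},\qquad x\in\Sigma .
$$

The even offset $e$ has a range of length $\sqrt d\,\tau$. Let $\mathcal F(t)$ be the class of instances with $\sqrt d\,\tau\le t$.

### 2.3 Consistency Sets

Each of the following sets consists of the unit vectors in a convex cone. Below, $x$ and $x'$ range over the queried points $\pm X_i$.

- **Mirror**, $\mathcal C_{\rm mirror}$, requires $v^\top x\ge0$ whenever $s(x)\ge s(-x)$.
- **Reverse**, $\mathcal C_{\rm rev}$, also requires $v^\top(x'-x)\ge0$ whenever $s(x)\le s(x')$ and $s(-x')\le s(-x)$. Such a *reversed relation* occurs exactly when $u^\top(x'-x)\ge|e(x')-e(x)|$.
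- **Full**, $\mathcal C$, requires offsets $z_1,\dots,z_n\in\mathbb R$ for which the candidate scores $z_i\pm v^\top X_i$ are a nondecreasing function of the true scores $s(\pm X_i)$.

We call any vector of the corresponding cone *feasible*. Always $u\in\mathcal C\subseteq\mathcal C_{\rm rev}\subseteq\mathcal C_{\rm mirror}$, and none of these sets uses a bound on $\tau$.

Write $\mathcal B(u,\varepsilon)$ for the cap of angular radius $\varepsilon$ around $u$, and set

$$
\Phi(t)=\min\{d,\ d^{1/3}(1+t)^{2/3}\},\qquad \ell=\log(d/\varepsilon).
$$

Throughout, $d\ge3$, $0<\varepsilon\le1/10$ and $0<\delta\le1/4$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $\ell$.

## 3 When Complete Rankings Beat Signs

### 3.1 Recovery under Arbitrary Shell Variation

**Theorem 1 (Whole-cell localization at every variation).** *Fix an instance in $\mathcal F(t)$ and use the uniform design.*

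*(a) Let $d_\delta=d+\log(1/\delta)$. If $t\le\varepsilon/8$ and $n\ge C(d_\delta+\sqrt{d_\delta/\varepsilon})$, then $\mathcal C\subseteq\mathcal C_{\rm rev}\subseteq\mathcal B(u,\varepsilon)$ with probability at least $1-\delta$.*

*(b) For every $t\ge0$, if*

$$
n\ge C\left(d+\frac{\Phi(t)+\log(1/(\varepsilon\delta))}{\varepsilon}\right),\tag{1}
$$

*then $\mathcal C\subseteq\mathcal B(u,\varepsilon)$ with probability at least $1-\delta$.*

**Comparison with the earlier guarantee.** Pan et al. prove (a) with $d\log(C\sqrt d/\varepsilon)$ in place of $d$. They also show that every one-round procedure needs $\Omega(d+\sqrt{d/\varepsilon})$ evaluations, even at $\tau=0$. Part (a) thus settles the small-variation rate up to constants.

Part (b) is the main result. For example, take $d=10^6$, $\varepsilon=10^{-3}$ and $\tau=10^{-2}$, which is $10^4$ times the scale $\varepsilon/\sqrt d$. Ignoring constants, (1) is about $1.5\times10^6$, whereas $d/\varepsilon=10^9$.

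**Where the exponents come from.** We first show that, above resolution $\rho\asymp(1+t)/n$, Full lies in a Lipschitz graph over a subspace of dimension $O(\log n)$. The remaining balance is informally as follows. Moving a distance $\varepsilon$ along that graph violates about $n\varepsilon$ signs. Repairing them takes a further displacement of size $\varepsilon\sqrt{n\varepsilon/d}$. This exceeds $\rho$ once $n\varepsilon\gtrsim d^{1/3}(1+t)^{2/3}$. Appendix B contains the proof.

### 3.2 Limits of Whole-Cell Localization

The exponents in (1) cannot be improved, and Reverse cannot attain them.

**Theorem 2 (Lower bounds for Full and Reverse).** *Let $d\ge4$ and use the uniform design.*

*(a) If $t\ge C\varepsilon\ell^{3/2}$ and $n\le c\,\Phi(t)/(\varepsilon\ell^{3/2})$, then some instance in $\mathcal F(t)$ has $\mathcal C\not\subseteq\mathcal B(u,\varepsilon)$ with probability at least $3/4$.*

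*(b) If $t\ge C\varepsilon\sqrt\ell$ and $n\le cd/(\varepsilon\sqrt\ell)$, then some instance in $\mathcal F(t)$ has $\mathcal C_{\rm rev}\not\subseteq\mathcal B(u,\varepsilon)$ with probability at least $3/4$.*

At $t=1$ and $\varepsilon=d^{-2/3}$, Full therefore needs $O(d)$ pairs, while Reverse needs $\widetilde\Omega(d^{5/3})$.

Expressed as a radius, the bounds cover every variation. Let $r_n(t)$ be the infimum of the radii $r$ such that $\mathbb P\{\mathcal C\subseteq\mathcal B(u,r)\}\ge3/4$ for every instance in $\mathcal F(t)$.

**Corollary 3 (Worst-case radius of Full).** *For $d\ge4$, $n\ge Cd$ and every $t\ge0$,*

$$
\frac{c\,\bar r}{\log^{3/2}n}\le r_n(t)\le C\,\bar r\log n,
\qquad\text{where}\quad
\bar r=\frac d{n^2}+\min\left\{t,\frac{\Phi(t)}n\right\}.
$$

Both results are proved in Appendix C.

### 3.3 Recovery beyond Consistent Selection

A wide consistency set does not rule out an accurate estimate. The distant candidates in Theorem 2 are tailored to the observed signs, so fresh signs can reject them.

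**Theorem 4 (Point recovery).**

*(a) Under the uniform design, there is an estimator that does not know $t$ and, for every instance in $\mathcal F(t)$, has angular error at most $\varepsilon$ with probability at least $1-\delta$ whenever*

$$
n\ge C\left(d+\frac{t+\log(1/(\varepsilon\delta))}{\varepsilon}\right).
$$

*Conversely, suppose a randomized one-round procedure ranks at most $N$ arbitrary points of the radius-$a$ sphere, and is $\varepsilon$-accurate with probability at least $3/4$ on every instance in $\mathcal F(t)$. Then:*

*(b) $N\ge c/\varepsilon$ if $t\ge C\varepsilon\sqrt{\log(1/\varepsilon)}$.*

*(c) $N\ge c\min\{d/\varepsilon,\ \ell^{-1/4}\sqrt{dt/\varepsilon}\}$ for every $t$.*

**Two different thresholds.** When $\varepsilon\ll1/d$, part (b) shows that the condition $\tau\lesssim\varepsilon/\sqrt d$ is necessary for the square-root rate, up to a factor $\sqrt{\log(1/\varepsilon)}$. When $\varepsilon\ge(\log d)/d$, part (a) gives the optimal budget $O(d)$ for all $\tau\le\varepsilon\sqrt d$. For small $\varepsilon$, part (c) shows that this second threshold is optimal up to a factor $\sqrt\ell$.

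A quadratic nuisance concentrates on the sphere, which extends the tolerance by a further factor $\sqrt d$.

**Corollary 5 (Quadratic nuisance).** *If $E(x)=x^\top Hx/2$, then Theorem 1(b) and Theorem 4(a) hold with $t$ replaced by $150\tau$.*

Appendix D contains these proofs.

**Table 1.** Worst-case one-round evaluation counts at fixed confidence. Cell bounds concern the uniform design. Point bounds allow any design on the query sphere.

| Variation $t=\sqrt d\,\tau$ | Guarantee | Pan et al. (2026) | This paper |
|---|---|---|---|
| $t\le c\varepsilon$ | Reverse cell, Full cell, or point | $\widetilde O(d+\sqrt{d/\varepsilon})$ | $\Theta(d+\sqrt{d/\varepsilon})$ |
| $t\ge C\varepsilon\sqrt\ell$ | Reverse cell | $\widetilde O(d/\varepsilon)$ | $\widetilde\Theta(d/\varepsilon)$ |
| $t\ge C\varepsilon\ell^{3/2}$ | Full cell | $\widetilde O(d/\varepsilon)$ | $\widetilde\Theta(d+\Phi(t)/\varepsilon)$ |
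| $C\varepsilon\sqrt\ell\le t\le1+d\varepsilon$ | Point | $O(d/\varepsilon)$ | $\widetilde\Theta(d+1/\varepsilon)$ |

## 4 Related Work

**Ordinal direction recovery.** The model, the three consistency sets and the parameter $\tau$ are due to Pan et al. (2026), whose bounds are the best we know for this problem. Our proof of Theorem 1(a) keeps their disjoint witness pairs and replaces their net argument by a VC bound. Theorem 4(c) is a quantitative form of their argument that large curvature hides cross-pair comparisons. Nguyen, Goyal and Varshney (2011) reconstruct vectors from ordered linear measurements without a nuisance. Tao et al. (2026) and Scheinberg and Xiong (2026) use adaptive exact comparisons, while Chen, Scheinberg and Xiong (2026) treat noisy ones. In contrast, we use one exact ranking and allow a nuisance of any size.

**Inverse regression and one-bit geometry.** The matrix $\Gamma$ in Lemma 8 is a sliced inverse regression matrix in the sense of Li (1991). Huang, Tian and Lin (2023) bound its eigenvalues through the entropy of the slices for Gaussian covariates, and we use the same idea on the sphere. Gaussian width controls sign tessellations in Plan and Vershynin (2014) and Oymak and Recht (2015). Our sign argument follows the small-ball method of Mendelson (2015). Selecting from a packing by its error count is a standard device, analyzed through doubling dimension by Li and Long (2006). The count of increasing paths in Appendix C is familiar from random greedy algorithms (Nguyen and Onak, 2008). The new ingredients are the passage from Full consistency to inverse regression and the hard instances for Theorems 2 and 4(b).

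## 5 Discussion and Limitations

Pan et al. found no significant optimization gain of Full over Reverse on their ridge tasks. Our separation is compatible with this finding, because it concerns worst-case even functions that oscillate rapidly. We do not claim that the new lower bounds hold for quadratics, or that Corollary 5 is tight.

### Limitations

Logarithmic gaps remain outside the small-variation regime. Theorem 2 concerns the uniform design, and Theorem 4(b,c) concerns queries on one sphere. For $1+d\varepsilon\ll t\ll d/\varepsilon$, the point-recovery bounds can differ by polynomial factors. The point estimator searches a net, and we claim no polynomial running time for it. We report no experiments.

## 6 Conclusion

Small shell variation is needed for reversed pairs to beat signs in the worst case, but complete rankings tolerate much more. Above the threshold $\varepsilon/\sqrt d$, the cost of localizing Full is $d+\Phi(\sqrt d\,\tau)/\varepsilon$, with both the threshold and the cost determined up to logarithms. It reaches the cost of signs only when $\tau$ is about $\sqrt d$. The exact point-recovery rate at large variation remains open.

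---

# Appendix

**Guide.** Appendix A collects standard tools. Appendix B proves the whole-cell upper bounds, and Appendix C proves the corresponding lower bounds. Appendix D treats point recovery and quadratics. Auxiliary symbols are local to each proof.

## A Spherical Estimates and Standard Tools

### A.1 Projections

For $X$ uniform on $\Sigma$, write $X=Su+Z$ with $Z\perp u$. Then

$$
Z=\sqrt{(d-S^2)/(d-1)}\;V,
$$

where $V$ is independent of $S$ and uniform on the sphere of radius $\sqrt{d-1}$ in $u^\perp$. The square-root factor is at least one when $|S|\le1$. We use $S_i,Z_i,V_i$ for the corresponding parts of $X_i$.

**Lemma 6 (Projection estimates).** *Let $Y$ be the projection of $X$ on a unit vector, or of $V$ on a unit vector in $u^\perp$. Then*

$$
\mathbb EY^2=1,\qquad \mathbb EY^4\le3,\qquad \mathbb E\exp(\lambda Y)\le\exp(\lambda^2/2),\qquad \mathbb P\{Y\ge1/4\}\ge1/8 .
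$$

*The density of $S$ is at most $1/2$ everywhere and at least $c$ on $[-1,1]$. For $d\ge4$, two coordinates of $X$ have joint density at most $1/(2\pi)$.*

*Proof.* On the sphere of radius $\sqrt p$ in $\mathbb R^p$, the $2k$-th moment of a coordinate is

$$
\frac{(2k-1)!!\,p^k}{p(p+2)\cdots(p+2k-2)}\le(2k-1)!! .
$$

This gives the first three claims. The Paley–Zygmund inequality and symmetry give $\mathbb P\{Y\ge1/4\}\ge(15/16)^2/6\ge1/8$. The remaining claims follow from the one- and two-coordinate densities

$$
\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\Big(1-\frac{y^2}d\Big)^{(d-3)/2},
\qquad
\frac{d-2}{2\pi d}\Big(1-\frac{\|y\|^2}d\Big)^{(d-4)/2}.\qquad\square
$$

### A.2 Empirical processes

We use Chernoff bounds and the following three results (see Boucheron, Lugosi and Massart, 2013).

**(T1) VC inequality.** For $m$ iid samples and a class of sets of VC dimension $p$, all empirical frequencies are within $C\sqrt{p/m}+y$ of the true probabilities, with probability at least $1-\exp(-2my^2)$. Intersections of two halfspaces in $\mathbb R^p$ have VC dimension $O(p)$.

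**(T2) Sudakov–Fernique inequality.** Let $\gamma$ be a standard Gaussian vector. If two finite families satisfy $\|x_i-x_j\|\le\|y_i-y_j\|$ for all $i,j$, then $\mathbb E\max_i\gamma^\top x_i\le\mathbb E\max_i\gamma^\top y_i$.

**(T3) Symmetrization, contraction and bounded differences.** Let $V_1,\dots,V_m$ be iid, bounded and symmetric. Let $A$ be a bounded set and let $\chi:\mathbb R\to[0,1]$ be $\Lambda$-Lipschitz. With probability at least $1-\exp(-2my^2)$,

$$
\sup_{w\in A}\Big[\mathbb E\chi(w^\top V_1)-\frac1m\sum_i\chi(w^\top V_i)\Big]\le\frac{2\Lambda}m\,\mathbb E\sup_{w\in A}w^\top\sum_iV_i+y .
$$

### A.3 Two reductions

Almost surely, $-u$ violates a Mirror constraint. If any other direction outside $\mathcal B(u,\varepsilon)$ is feasible, convexity makes its arc to $u$ feasible. That arc passes through angle $\arctan\varepsilon$. To prove localization, it therefore suffices to exclude

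$$
u+\varepsilon w\qquad\text{for every unit }w\perp u.\tag{2}
$$

The next lemma lets us specify hard instances by discontinuous offsets.

**Lemma 7 (Smoothing).** *Let $e:\Sigma\to\mathbb R$ be even and smooth outside a closed null set, with values in an interval of length $t$ containing zero. For every unit $u$, some instance in $\mathcal F(t)$ has direction $u$ and has offset $e$ outside a set of arbitrarily small measure.*

*Proof.* Multiply $e$ by a smooth even cutoff with values in $[0,1]$. Choose it to vanish near the null set and to equal one outside a small neighborhood of that set and its reflection. The product $\tilde e$ is smooth and takes values in the same interval. Set $g=u$ and

$$
E(x)=\frac a{\sqrt d}\,\varphi(\|x\|/a)\,\tilde e(\sqrt d\,x/\|x\|),
$$

where $\varphi$ is a smooth bump supported near $1$ with $\varphi(1)=1$. $\square$

In each application, every query is marginally uniform relative to the offset. Smoothing therefore changes the observed ranking with arbitrarily small probability.

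## B Proof of Whole-Cell Localization

### B.1 Small variation: proof of Theorem 1(a)

Pack $B=\lfloor8/(3\varepsilon)\rfloor$ blocks of length $3\varepsilon/8$ into $[0,1]$. Call $(i,j)$ a *match* if $S_i$ lies in the first third of a block and $S_j$ lies in the last third of the same block. Then $t\le\varepsilon/8\le S_j-S_i\le3\varepsilon/8$, so a match is a reversed relation.

**Counting disjoint matches.** Replace $n$ by a Poisson variable of mean $n/2$, which exceeds $n$ with probability at most $\exp(-cn)$. The thirds now have independent Poisson counts with means at least $\lambda=cn\varepsilon$. Split each count into $\lceil\lambda\rceil$ independent Poisson parts of equal mean, and pair corresponding parts of the first and last thirds of each block.

This gives $B\lceil\lambda\rceil$ independent trials. Each produces a match with probability at least $c\min\{1,\lambda^2\}$. The expected number of successes is therefore at least $c\min\{n,n^2\varepsilon\}$. By Chernoff's bound and the hypothesis on $n$, the original sample contains at least $C'd_\delta$ disjoint matches with probability at least $1-\delta/2$. Here $C'$ can be made as large as needed.

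**Excluding all alternatives.** Choose these matches using only the $S_i$. Their transverse parts $(V_i,V_j)$ are then iid. For each unit $w\perp u$, the event

$$
w^\top V_i\ge1/4,\qquad w^\top V_j\le-1/4
$$

has probability at least $1/64$. These events form a class of VC dimension $O(d)$. By (T1), with probability at least $1-\delta/2$, every $w$ has a match satisfying its event. For that match,

$$
(u+\varepsilon w)^\top(X_j-X_i)\le3\varepsilon/8-\varepsilon/2<0 .
$$

Reverse thus excludes every vector in (2). $\square$

### B.2 Full lies near a set of logarithmic dimension

Put $\eta=10^{-4}$, and write $\Pi_U$ for the orthogonal projection onto a subspace $U$.

**Lemma 8 (Structure of Full).** *Suppose $e(X)$ lies in an interval $I_0$ of length $t$ with probability at least $1-\eta$, and let $n\ge Cd$. There are a set $T\subseteq\mathbb S^{d-1}$, a subspace $U$ with $\dim U\le8\log n$, and a number $\rho\le C(1+t)/n$, none depending on the sample, such that*

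$$
\mathbb P\{\mathcal C\subseteq T\}\ge1-\exp(-cn)
$$

*and*

$$
\|v-v'\|\le\max\{\rho,\ \sqrt2\,\|\Pi_U(v-v')\|\}\qquad\text{for all }v,v'\in T.\tag{3}
$$

*Proof.* **Slices.** Let $M=\lfloor c_1n\rfloor$ for a small absolute constant $c_1$. Cut the real line at the $j/M$-quantiles of $s(X)$, for $1\le j<M$. Each cut point is a singleton *slice*, and each remaining open interval is a slice of probability at most $1/M$. There are fewer than $2M\le n$ slices.

Let $q(x)$ be the slice containing $s(x)$, and put $Q=(q(X),q(-X))$. Define

$$
N_0=\frac{t+200}\eta,\qquad r=\frac{400N_0}{\eta M},\qquad\rho=40r .
$$

If $r>1$, take $T=\mathbb S^{d-1}$ and $U=\{0\}$. Otherwise, let $T$ be the set of unit vectors $v$ for which some function $G$ satisfies

$$
\mathbb P\{|v^\top X-G(Q)|>r\}\le12\eta.\tag{4}
$$

Map $x$ to the feature vector consisting of $x$, $e(x)$, and the indicator vectors of $q(x)$ and $q(-x)$. Its dimension is at most $d+4M+1$. For small $c_1$ and large $C$, (T1) gives the following event with probability at least $1-\exp(-cn)$:

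> Every slab and halfspace in feature space has empirical frequency within $\eta$ of its probability.

Assume this event, and fix $v\in\mathcal C$ together with its candidate scores. We show that $v\in T$.

**A short cover.** Call pair $i$ *good* if

$$
|v^\top X_i|\le100,\qquad|S_i|\le100,\qquad|S_i|\ge\eta,\qquad e(X_i)\in I_0 .
$$

By Lemma 6 and the hypothesis, each condition fails with probability at most $\eta$. Hence at most $8\eta n$ pairs are not good.

Let $\Omega$ be the union of the true score intervals $[e(X_i)-|S_i|,\ e(X_i)+|S_i|]$ of the good pairs. Each has length at least $2\eta$, and $\Omega$ lies in an interval of length $t+200$. A minimal subcover of $\Omega$ covers each point at most twice, so it has at most $N_0$ members.

**Few slices oscillate.** For a slice $b$, consider the queried points whose true scores lie in $b$. Let $\phi_b$ be their smallest candidate score and $\phi_b+\omega_b$ their largest. Set $\phi_b=\omega_b=0$ if there are no such points.

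Candidate scores are monotone in true scores. The slices contained in the interval of a good pair $i$ therefore satisfy

$$
\sum_b\omega_b\le2|v^\top X_i|\le200 .
$$

Call a slice *rough* if it meets $\Omega$ and $\omega_b>r$. Any slice meeting $\Omega$ either lies inside a member of the subcover or contains an endpoint of one. The number of rough slices is thus at most

$$
200N_0/r+2N_0\le400N_0/r=\eta M .
$$

A singleton slice has $\omega_b=0$, so the rough slices have total probability at most $\eta$. The event that $q(x)$ or $q(-x)$ is rough is a halfspace in feature space, with probability at most $2\eta$. It therefore occurs for at most $3\eta n$ pairs.

Every good pair with no rough slice satisfies

$$
|2v^\top X_i-\phi_{q(X_i)}+\phi_{q(-X_i)}|\le r .
$$

This slab has empirical frequency at least $1-11\eta$, and hence probability at least $1-12\eta$. This proves (4), so $\mathcal C\subseteq T$.

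**Few directions can be predicted from the slices.** For each value $j$ of $Q$ with probability $p_j>0$, let $m_j=\mathbb E[X\mid Q=j]$. Set

$$
\Gamma=\sum_jp_jm_jm_j^\top\preceq I .
$$

Jensen's inequality and Lemma 6 give

$$
p_j\exp(\|m_j\|^2)\le\mathbb E\exp(m_j^\top X)\le\exp(\|m_j\|^2/2).
$$

Since $Q$ takes at most $n^2$ values,

$$
\operatorname{tr}\Gamma\le2\sum_jp_j\log(1/p_j)\le4\log n .
$$

Let $U$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at least $1/2$. Then $\dim U\le8\log n$.

Take $v,v'\in T$ with $\|v-v'\|>\rho$. Put $z=(v-v')/\|v-v'\|$ and $Y=z^\top X$. By (4), $Y$ is within $1/20$ of a function of $Q$, except with probability $24\eta$. Let $Y'$ be a conditionally independent copy of $Y$ given $Q$. Then $\mathbb P\{|Y-Y'|>1/10\}\le48\eta$ and $\mathbb E(Y-Y')^4\le48$. By Cauchy–Schwarz,

$$
\mathbb E(Y-Y')^2\le0.01+48\sqrt\eta<1/2 .
$$

Consequently,

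$$
\tfrac34\le1-\tfrac12\mathbb E(Y-Y')^2=z^\top\Gamma z\le\tfrac12+\tfrac12\|\Pi_Uz\|^2 .
$$

Thus $\|\Pi_Uz\|^2\ge1/2$, which proves (3). $\square$

### B.3 Arbitrary variation: proof of Theorem 1(b)

Take $T,U,\rho$ from Lemma 8, and define the deterministic set

$$
A=\{w\perp u:\ \|w\|=1,\ (u+\varepsilon w)/\sqrt{1+\varepsilon^2}\in T\}.
$$

By (1), $\mathcal C\subseteq T$ with probability at least $1-\delta/2$. In view of (2), it remains to show that Mirror excludes $u+\varepsilon w$ for all $w\in A$ with probability at least $1-\delta/2$. We may assume that $A$ is nonempty.

**Gaussian width.** Let $A_0$ be a maximal subset of $A$ with pairwise distances greater than $2\rho/\varepsilon$. By (3), its points satisfy $\|w-w'\|\le\sqrt2\,\|\Pi_U(w-w')\|$. Every point of $A$ is within $2\rho/\varepsilon$ of $A_0$. Hence (T2) gives

$$
\mathsf w:=\mathbb E\sup_{w\in A}\gamma^\top w\le\sqrt{2\dim U}+2\rho\sqrt d/\varepsilon .
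$$

Also $\mathsf w\le\sqrt d$. Since $n\varepsilon\ge\Phi(t)$,

$$
\mathsf w^2\le C\min\left\{d,\ \log n+\frac{d(1+t)^2}{(n\varepsilon)^2}\right\}\le C(\Phi(t)+\log n).\tag{5}
$$

**Signs near the equator.** Let $I=\{i:0<S_i\le\varepsilon/8\}$ and $m=|I|$. With probability at least $1-\delta/4$, we have $m\ge cn\varepsilon$. Condition on such values of the $S_i$.

If $u+\varepsilon w$ is Mirror-feasible, then $w^\top Z_i\ge-1/8$ for every $i\in I$, and hence $w^\top V_i\ge-1/8$. Let $\chi$ equal one on $(-\infty,-1/4]$, equal zero on $[-1/8,\infty)$, and be linear in between. A feasible $w$ has $\sum_{i\in I}\chi(w^\top V_i)=0$, whereas $\mathbb E\chi(w^\top V)\ge1/8$.

The vector $\sum_{i\in I}V_i$ is rotation invariant in $u^\perp$, and its expected norm is at most $\sqrt{m(d-1)}$. Comparing its radial part with that of a Gaussian vector gives

$$
\mathbb E\sup_{w\in A}w^\top\sum_{i\in I}V_i\le C\sqrt m\,\mathsf w .
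$$

By (T3) with $y=1/32$, with probability at least $1-\exp(-m/512)$,

$$
\inf_{w\in A}\frac1m\sum_{i\in I}\chi(w^\top V_i)\ge\frac18-\frac1{32}-\frac{C\mathsf w}{\sqrt m}.
$$

Since $\log n=\log(n\varepsilon)+\log(1/\varepsilon)$, (1) and (5) make $m$ an arbitrarily large constant multiple of $\mathsf w^2+\log(1/\delta)$. The right side is then positive, and the failure probability is at most $\delta/4$. Mirror therefore excludes every $w\in A$. $\square$

## C Lower Bounds for the Consistency Sets

Let $u$ and $w$ be the first two coordinate vectors. Write $S=u^\top x$, $\xi=w^\top x$ and $K=3\sqrt\ell$. Since $d\ge4$, we have $\ell\ge\log40$.

### C.1 A candidate that is unchanged near the equator

**Lemma 9 (Band removal).** *Let $P>0$, $n\le d/\varepsilon$ and $nP\le d/125$. With probability at least $0.9$, all $|S_i|$ and $|\xi_i|$ are at most $K$, and some vector $v$ at angle greater than $\varepsilon$ from $u$ satisfies*

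$$
\begin{aligned}
v^\top X_i&=S_i&&\text{if }|S_i|\le P,\\
|v^\top X_i-S_i-2\varepsilon\xi_i|&\le11K\varepsilon\sqrt{nP/d}&&\text{if }|S_i|>P.
\end{aligned}\tag{6}
$$

*In particular, $|v^\top X_i-S_i|\le3K\varepsilon$ for all $i$.*

*Proof.* Let $\Pi$ project onto the span of those $Z_i$ with $|S_i|\le P$, and set $v=u+2\varepsilon(w-\Pi w)$. This gives the first line of (6).

The expected rank of $\Pi$ is at most $nP$. Rotation invariance in $u^\perp$ gives $\mathbb E\|\Pi w\|^2\le nP/(d-1)$. By Markov's inequality, $\|\Pi w\|^2\le27nP/d<1/2$ with probability at least $0.95$. The tangent of the angle between $u$ and $v$ then exceeds $\sqrt2\,\varepsilon>\tan\varepsilon$.

Condition on all $S_i$ and on $\Pi$. For $|S_i|>P$, Lemma 6 gives

$$
\mathbb P\{|(\Pi w)^\top Z_i|>K\|\Pi w\|\}\le2\exp(-3K^2/8).
$$

The same bound holds unconditionally for the events $|S_i|>K$ and $|\xi_i|>K$. As $n\le\exp(\ell)$, all these events together have probability below $0.01$. The second line of (6) follows from $2\sqrt{27}<11$. The last assertion uses $11/\sqrt{125}<1$. $\square$

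### C.2 A sawtooth defeats Reverse: proof of Theorem 2(b)

Take $P=3K\varepsilon$ and

$$
e(x)=2\,(|S|\bmod3P).
$$

The hypotheses give $6P\le t$ and the conditions of Lemma 9. Let $v$ be the vector from that lemma. It satisfies Mirror, because each projection changes by at most $P$ and those with $|S_i|\le P$ do not change.

Consider a reversed relation between points $x,x'$ of different pairs, with projections $S,S'$. Then $\Delta=S'-S\ge|e(x')-e(x)|$, and $\Delta>0$ almost surely.

If $S$ and $S'$ have opposite signs, Mirror already gives $v^\top(x'-x)\ge0$. Suppose they have the same sign. If $\Delta<2P$, then $|e(x')-e(x)|$ equals $2\Delta$ or $2(3P-\Delta)$. Both exceed $\Delta$, a contradiction. Hence $\Delta\ge2P$, and $v^\top(x'-x)\ge\Delta-2P\ge0$.

So $v$ is Reverse-feasible, and Lemma 7 completes the proof. $\square$

### C.3 A hard instance for Full: proof of Theorem 2(a)

We choose the offset so that the upper score of a pair encodes $\xi$. Tilting $u$ toward $w$ can then be absorbed by stretching the score axis. A second feature of the construction absorbs the remaining error in (6).

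**Parameters.** Put $D=\lceil\ell\rceil$ and $P=384DK\varepsilon$, so that $P\asymp\varepsilon\ell^{3/2}$. The hypotheses give $t\ge24P$, $n\le d/\varepsilon$ and $nP\le d/125$.

If $P\ge1$, then $n\le d-2$. Adding to $u$ a unit vector orthogonal to $u$ and to all queries gives a feasible vector at angle $\pi/4$. So assume $P<1$, and set

$$
m=\Big\lfloor\tfrac13\sqrt{d/(nP)}\Big\rfloor\ge3,\qquad\beta=\frac{8K\varepsilon}m,\qquad h=8D\beta,\qquad J=1+\Big\lfloor\frac t{10K}\Big\rfloor .
$$

Then

$$
P=6hm,\qquad24K\varepsilon\sqrt{nP/d}\le\beta\le32K\varepsilon\sqrt{nP/d},\qquad J\ge\frac{1+t}{20K}.\tag{7}
$$

**The instance.** Orient each pair so that $S>0$. We define the offset on this hemisphere and extend it evenly.

Divide the polar angle of $(x_3,x_4)$, taken modulo $\pi$, into $J$ equal sectors. The sector index $o\in\{0,\dots,J-1\}$ is the *window* of $x$. It is uniform and independent of $(S,\xi)$. The offset is $e=5Ko+e_0$, with $e_0$ as follows.

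- In the *band* $S\le P$, put $e_0=3P$.
- Call $x$ *regular* if $P<S\le K$ and $|\xi|\le K$. For such $x$, write $2S=h(j+\vartheta)$ with $j\in\mathbb Z$ and $\vartheta\in[0,1)$. Put $e_0=R-S$, where

$$
p=\Big\lfloor\frac S{6P}\Big\rfloor,\qquad k=\Big\lfloor\frac{4\varepsilon(\xi+K)}\beta\Big\rfloor\in\{0,\dots,m\},\qquad R=6Pp+2h(k+\vartheta).
$$

- Elsewhere, put $e_0=0$.

Measured from the window origin $5Ko$, a regular pair has upper score $R$ and lower score

$$
L=R-2S=h(b+\vartheta),\qquad b=36mp+2k-j .
$$

Since $2h(m+1)\le P/2$, we have $R\in[6Pp,6Pp+P/2)$ and $L<P/2-S<-P/2$. In particular $|e_0|\le6P$. So $e$ takes values in an interval containing zero of length $12P+5K(J-1)\le t$.

Within a window, the scores of band and regular pairs fall into the following *groups*:

- the regular lower scores, which lie below $-P/2$;
- the band scores, which lie in $[2P,4P]$;
- for each $p\ge0$, the regular upper scores in $[6Pp,6Pp+P/2)$.

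All of these lie in $[-2K,2K]$. Distinct groups, in the same window or in different windows, are therefore at least $P/2$ apart.

**A shallow acyclic graph.** Give each regular pair the lower label $(o,b)$ and the upper label $(o,p,k)$. Scores sharing a label are ordered by $\vartheta$. Draw an arrow $i\to i'$ when two regular pairs share either label and $\vartheta_i<\vartheta_{i'}$. We claim that, with probability at least $39/40$, no directed path has $D$ arrows.

By Lemma 6, the oriented vector $(S,\xi)$ has density at most one. For a Borel set $\Theta\subseteq[0,1)$, the probability of prescribed values of $(o,j,k)$ together with $\vartheta\in\Theta$ is therefore at most

$$
\frac1J\cdot\frac{h|\Theta|}2\cdot\frac{2K}m=\frac{Kh|\Theta|}{mJ}.
$$

An upper label fixes $k$ and allows $72m$ values of $j$, namely $72mp\le j<72m(p+1)$. For a lower label and a given $k$, the same inequalities read $36mp\le2k-b<36m(p+2)$. They leave at most two values of $p$, and each determines $j$. A lower label thus allows at most $2(m+1)\le4m$ values of $(j,k)$.

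Consequently, on the event that a new pair shares a label with a given pair, its $\vartheta$ has sub-probability density at most $\lambda=76Kh/J$. By (7) and the hypothesis on $n$,

$$
\frac{n\lambda}D=\frac{608nK\beta}J\le\frac{C(n\varepsilon\ell^{3/2})^{3/2}}{\sqrt d\,(1+t)}\le\exp(-3).
$$

The last step uses $\Phi(t)^{3/2}\le\sqrt d\,(1+t)$ and a small enough constant $c$ in the theorem.

Increasing sequences in $[0,1)^D$ have volume $1/D!$. The expected number of paths with $D$ arrows is therefore at most

$$
n\,\frac{(n\lambda)^D}{D!}\le\exp(\ell-2D)\le\frac1{40},
$$

which proves the claim.

**Candidate scores.** Assume this event and the event of Lemma 9. Every pair is then regular or in the band, and the $\vartheta_i$ are almost surely distinct. By (6) and (7), each regular pair satisfies

$$
2v^\top X_i=2S_i-4K\varepsilon+\beta k_i+\nu_i,\qquad|\nu_i|\le2\beta .
$$

Let $y_i$ be $4\beta$ times the number of arrows in a longest path ending at $i$. Then $0\le y_i\le h/2$, and $y_{i'}\ge y_i+4\beta$ whenever $i\to i'$.

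Band pairs keep their true scores, which is allowed because $v^\top X_i=S_i$. For regular pairs, again measured from the window origin, set

$$
L_i'=hb_i+y_i,\qquad
R_i'=L_i'+2v^\top X_i=6Pp_i-4K\varepsilon+(2h+\beta)k_i+h\vartheta_i+y_i+\nu_i .
$$

These scores have the form $z_i\pm v^\top X_i$. We check that they preserve the ranking.

1. *Different groups.* Each score moves by at most $h+6K\varepsilon\le P/18+P/64<P/4$. The groups therefore keep their order.
2. *Lower scores in one window.* The true order is lexicographic in $(b,\vartheta)$. Distinct values of $b$ stay ordered because $y_i\in[0,h/2]$. Pairs with equal $b$ are joined by an arrow, along which $y$ increases.
3. *Upper scores in one group.* The true order is lexicographic in $(k,\vartheta)$. If $k_i<k_{i'}$, then $R_{i'}'-R_i'\ge2h-h-h/2-4\beta\ge0$. If $k_i=k_{i'}$ and $\vartheta_i<\vartheta_{i'}$, then $y_{i'}-y_i\ge4\beta\ge\nu_i-\nu_{i'}$, so again $R'_{i'}\ge R'_i$.

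Thus $v$ is Full-feasible with probability at least $0.9-1/40$. Lemma 7 supplies an instance in $\mathcal F(t)$ for which the probability is at least $3/4$. $\square$

### C.4 Proof of Corollary 3

Theorem 1(b) applies at $\varepsilon_1=C(\Phi(t)+\log n)/n$, which is at most $1/10$ when $n/d$ is large. If $\varepsilon_2=8t+Cd/n^2$ is smaller than $\varepsilon_1$, then Theorem 1(a) applies at $\varepsilon_2$. This proves the upper bound.

Pan et al. (2026, Appendix C) prove that one-round $\varepsilon$-accurate recovery with probability $3/4$ needs $\Omega(\sqrt{d/\varepsilon})$ evaluations on a subclass of $\mathcal F(0)$. Any selector from a localized cell is accurate, so $r_n(t)\ge cd/n^2$. This suffices when $t\le d/n^2$.

Otherwise, $\mu=\min\{t,\Phi(t)/n\}\ge d/n^2$. Take $\varepsilon=c'\mu/\log^{3/2}n$, so that $\ell\le(4+\log(1/c'))\log n$. For small $c'$, the ratio $\varepsilon\ell^{3/2}/\mu$ is small enough that both hypotheses of Theorem 2(a) hold. Hence $r_n(t)\ge\varepsilon$. $\square$

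## D Point Recovery and Quadratic Nuisance

### D.1 Selection with fresh signs: proof of Theorem 4(a)

**The estimator.** Split the pairs into two halves, and let $\mathcal C'$ be the Full set of the ranking restricted to the first half. Put $\mu=\varepsilon/32$.

1. From a fixed finite Euclidean $\mu$-net of $\mathbb S^{d-1}$, keep the points within $\mu$ of $\mathcal C'$.
2. In a fixed order, greedily select from them a maximal subset $\mathcal N$ with pairwise distances greater than $4\mu$.
3. Return a point of $\mathcal N$ that mispredicts the fewest within-pair signs in the second half.

This uses one feedback round and does not use $t$.

**Local size of $\mathcal N$.** Since $u\in\mathcal C'$, some $v_*\in\mathcal N$ is within distance $5\mu$ of $u$, and hence within angle $\varepsilon/4$.

Apply Lemma 8 to the first half. The hypothesis on $n$ gives $\rho\le\mu$, and $\mathcal C'\subseteq T$ with probability at least $1-\delta/2$. On this event, move each point of $\mathcal N$ by at most $\mu$ into $T$. The moved points are more than $2\mu$ apart, so by (3) their projections onto $U$ are more than $\mu$ apart. Put $k=8\log n$. A volume comparison in $U$ shows that, for each $j\ge0$, at most $(C2^j)^k$ points of $\mathcal N$ lie within angle $2^{j+1}\varepsilon$ of $u$.

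**Selection.** Condition on the first half, and let $n'$ be the size of the second. A direction at angle $\alpha$ from $u$ makes a $\operatorname{Binomial}(n',\alpha/\pi)$ number of errors.

Except with probability $\exp(-cn\varepsilon)$, the point $v_*$ makes at most $n'\varepsilon/(2\pi)$ errors. Group the other points by angles in $(2^j\varepsilon,2^{j+1}\varepsilon]$. The probability that some point at angle greater than $\varepsilon$ makes this few errors is at most

$$
\sum_{j\ge0}(C2^j)^k\exp(-c2^jn\varepsilon).
$$

The hypothesis implies $n\varepsilon\ge C'(k+\log(1/\delta))$ with $C'$ as large as needed. The two probabilities therefore sum to at most $\delta/2$. $\square$

### D.2 Two nearly order-equivalent objectives: proof of Theorem 4(b)

Fix orthonormal $u,w$, and write $S=u^\top x$ and $\xi=w^\top x$. Put $\theta=3\varepsilon$ and $K=\sqrt{2\log(1/\varepsilon)}$. The angle between $u$ and $u+\theta w$ exceeds $2\varepsilon$.

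**A monotone change of scores.** Define $y_0=\theta$ and $y_{j+1}=y_j+\min\{y_j,16\theta K\}$. Let $\psi$ be continuous and zero on $(-\infty,y_0]$. On each $[y_j,y_{j+1}]$, let it have slope $1/2$ on the two outer quarters and slope $-1/2$ on the middle half.

On that middle half, $\psi(y)=(c_j-y)/2$, where $c_j$ is the midpoint. The map $y\mapsto y+\psi(y)$ is strictly increasing.

**The two offsets.** Let

$$
\mathcal G=\{x\in\Sigma:\ S\ge64\theta(1+|\xi|),\ |\xi|\le K\}.
$$

For $x\in\mathcal G$, choose $j$ with $y_{j+1}\le S<y_{j+2}$, and put $R=c_j-4\theta\xi$. We have $y_j\ge y_{j+2}/4>S/4\ge16\theta|\xi|$, so $y_{j+1}-y_j\ge16\theta|\xi|$. Thus $R$ lies in the middle half of $[y_j,y_{j+1}]$, and

$$
\psi(R)=2\theta\xi,\qquad0\le S-R\le32\theta K .
$$

On $\mathcal G$, set $e=R-S$ and $e'=e+\theta\xi$. Extend both evenly, and set them to zero elsewhere. Define

$$
s(x)=u^\top x+e(x),\qquad s'(x)=(u+\theta w)^\top x+e'(x).
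$$

For $x\in\mathcal G$,

$$
s(x)=R,\qquad s'(x)=R+2\theta\xi,\qquad s'(-x)=s(-x)=R-2S<0 .
$$

Hence $s'=s+\psi(s)$ on $\mathcal G\cup-\mathcal G$, and the two scores rank this set identically. Both offsets lie in $[-33\theta K,33\theta K]$. After dividing $s'$ by $\sqrt{1+\theta^2}$, Lemma 7 gives two instances in $\mathcal F(t)$.

**Indistinguishability.** The polar angle of $(S,\xi)$ is uniform. Together with Lemma 6, this gives

$$
\mathbb P\{X\notin\mathcal G\cup-\mathcal G\}\le\mathbb P\{|S|<128\theta\}+\mathbb P\{|S|<128\theta|\xi|\}+2\varepsilon\le C\varepsilon .
$$

Apply the same Haar-random rotation to both instances. Every query is then marginally uniform relative to them. If $N<c/\varepsilon$, the two rankings coincide with probability at least $0.9$.

With shared private randomness, the outputs then coincide too, and one output cannot be accurate for both instances. The two average success probabilities therefore sum to at most $1.1<3/2$, a contradiction. $\square$

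### D.3 Random windows: proof of Theorem 4(c)

Assume $N\le d/\varepsilon$. Put $K=3\sqrt\ell$ and $J=1+\lfloor t/(3K)\rfloor$.

Partition $\Sigma$ into finitely many pieces $A\cup-A$ with null boundaries, where each $A$ has small diameter, and rotate the partition at random. Give the pieces independent uniform labels in $\{0,\dots,J-1\}$. Let $e$ be $3K$ times the label, smoothed as in Lemma 7. Draw $u$ uniformly and independently.

For a fine enough partition and smoothing, the following events hold.

- With probability at least $0.99$, no query is affected by smoothing, and queries that are neither equal nor opposite lie in different pieces.
- Given this, the expected number of pairs of distinct query points with equal labels is at most $N+N^2/J$. With probability at least $0.95$, that number is at most $H=20(N+N^2/J)$.
- With probability at least $0.99$, every query satisfies $|u^\top x|\le K$.

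On these events, points with different labels are ordered by their labels. The ranking depends on $u$ only through at most $H$ signs of linear forms.

We use two standard bounds, both proved in Pan et al. (2026, Appendix D). First, $H$ hyperplanes through the origin cut the sphere into at most $(1+2\mathrm eH/(d-1))^{d-1}$ regions. Second, an $\varepsilon$-cap has measure at most $\varepsilon^{d-1}/2$. Conditioning on everything except $u$ therefore gives

$$
\frac34\le0.07+\frac12\left(\varepsilon+\frac{2\mathrm eH\varepsilon}{d-1}\right)^{d-1}.
$$

The expression in parentheses must exceed one, so $N+N^2/J\ge cd/\varepsilon$. Since $J\ge t/(9\sqrt\ell)$, the claim follows. $\square$

### D.4 Proof of Corollary 5

Take $H$ symmetric, let $\Delta=\lambda_{\max}(H)-\lambda_{\min}(H)$, and let $H_0$ be the traceless part of $H$. Then $\tau=a\Delta/(2\|g\|)$ and $\|H_0\|_F^2\le d\Delta^2/4$. For $W$ uniform on $\mathbb S^{d-1}$,

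$$
\operatorname{Var}e(X)=\frac{da^2}{4\|g\|^2}\operatorname{Var}(W^\top HW)=\frac{da^2}{4\|g\|^2}\cdot\frac{2\|H_0\|_F^2}{d(d+2)}\le\frac{\tau^2}2 .
$$

By Chebyshev's inequality, $e(X)$ lies in an interval of length $150\tau$ with probability at least $1-10^{-4}$. The proofs of Theorem 1(b) and Theorem 4(a) use the variation only through Lemma 8, which now applies with $t=150\tau$. $\square$
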